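# A Short Proof of the Pair Condition Theorem for Linear Cyclic Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt, Hoyer and Scheines (2010) showed that surgical experiments on a stable linear causal model, which may have feedback loops and latent confounders, identify all total effects exactly when the *pair condition* holds: for every ordered pair of distinct variables, some experiment randomizes the first and leaves the second alone. We give a short, self-contained proof. Each experiment reveals the solution space of the noise-free equations that it leaves in force. Sufficiency follows by intersecting these spaces, and necessity by adding a multiple of one equation to another. Both directions hold at every stable model, with no faithfulness or genericity assumption, and the same proof covers the larger class of weakly stable models.

## 1 INTRODUCTION

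An experiment that randomizes several variables at once measures many causal effects, but it measures them in a system from which several mechanisms have been removed. One therefore wants to know when a collection of such experiments determines the total effect of each variable on every other. For stable linear models with feedback and latent variables, Theorem 1 of Eberhardt, Hoyer and Scheines (2010) gives the answer: every ordered pair of variables must be separated by an experiment that randomizes the first and not the second.

Three variables are enough to see the reason. If we randomize $x_1$ and $x_2$, only the equation for $x_3$ remains, and the mean responses trace out the plane on which its noise-free version holds. If we randomize $x_1$ and $x_3$, we learn the corresponding plane for $x_2$. The two planes meet in the line on which both equations hold. That line is the mean response to randomizing $x_1$ alone, so it gives the total effects of $x_1$.

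For the converse, take the chain $x_1=e_1$, $x_2=x_1+e_2$, $x_3=x_2+e_3$. Adding $\varepsilon$ times the second equation to the third gives

$$x_3=\varepsilon x_1+(1-\varepsilon)x_2+(e_3+\varepsilon e_2).$$

The total effect of $x_2$ on $x_3$ has changed from $1$ to $1-\varepsilon$. An experiment can detect the change only if it removes the second equation and keeps the third.

The original paper sketches its proof in terms of a linear system in all $n^2-n$ total effects. It argues for necessity by examining the constraints that three types of experiment can produce. For sufficiency it relates the system, through successive marginalizations, to the one given by experiments that randomize all variables but one. Full proofs, under the weaker assumption of weak stability, were published by Hyttinen, Eberhardt and Hoyer (2012a). Theirs is the closest earlier work and the simplest complete treatment known to us. Later studies, such as Hütter and Rigollet (2019) and Lorbeer and Küpper (2024), quote the result from it.

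Hyttinen et al. first derive linear relations among the effects in different experiments. By solving these relations, they show that two experiments determine the effects for the union and for the intersection of their intervention sets. For necessity they perturb a $2\times2$ block of the coefficient matrix, compensate outside the block, and verify by matrix calculations that the measured effects and covariances are unchanged.[^1] Our equation (4) is a geometric form of their intersection result, and our equation (5) is a reparametrization of their perturbation.

The tools we use are also old. The view of an intervention as the deletion of an equation goes back at least to Strotz and Wold (1960). Forming linear combinations of structural equations is the classical way to exhibit non-identification in econometrics (Koopmans 1949). The orthogonality of an undisturbed equation to the system's response underlies modular response analysis (Kholodenko et al. 2002) and the constraints on direct effects of Hyttinen, Eberhardt and Hoyer (2010).

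The contribution of this paper is the proof. We represent an experiment by a subspace in place of a table of effects, and the calculations of the earlier arguments become unnecessary. There is no decomposition of effects into paths, no system of constraints whose nonsingularity must be established, and no recomputation of effects in the perturbed model. The only calculation is to solve the equations of a single experiment. Sections 2 to 4 contain the whole proof, and Section 5 derives the accompanying facts about distributions, the original algorithm and direct effects.

[^1]: This outline of the steps in Hyttinen et al. (2012a) is given from memory. No proof below depends on it.

## 2 MODEL

We work in the setting of Eberhardt et al. (2010). The measured variables are indexed by $V=\{1,\dots,n\}$, with $n\ge2$, and satisfy $\mathbf x=\mathbf B\mathbf x+\mathbf e$. The matrix $\mathbf B=(b_{ui})$ of direct effects has zero diagonal. The disturbance vector $\mathbf e$ has mean zero and an unrestricted covariance matrix, which accounts for latent confounders. Put $\mathbf M=\mathbf I-\mathbf B$ and write $\mathbf m_u$ for its $u$-th row. The equation for $x_u$ then reads $\mathbf m_u\mathbf x=e_u$.

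An *experiment* is a partition $(J,U)$ of $V$. It deletes the equations indexed by $J$ and randomizes the corresponding variables:

$$\mathbf x_J=\mathbf c_J,\qquad \mathbf m_u\mathbf x=e_u\quad(u\in U).\tag{1}$$

The components of $\mathbf c_J$ have unit variance and are independent of one another and of $\mathbf e$. As in the original theorem, all interventions are of this surgical kind, and all $n$ variables are measured in each experiment.

For $i\in J$ and $u\in U$, the *experimental effect* $t(x_i\rightsquigarrow x_u\|J)$ is the covariance of $x_i$ and $x_u$ under (1). The *total effect* $t(x_i\rightsquigarrow x_u)$ is the experimental effect for $J=\{i\}$. We collect the total effects of $x_i$ in a vector $\mathbf t_i\in\mathbb R^n$, whose $i$-th entry is $1$ by convention.

A model is *stable* if every matrix obtained from $\mathbf B$ by setting a (possibly empty) set of rows to zero has spectral radius less than $1$. Equivalently, every principal submatrix $\mathbf B_{UU}$ has spectral radius less than $1$. This is the assumption of the original theorem. It implies that every $\mathbf M_{UU}$, including $\mathbf M$ itself, is invertible, which is the condition called *weak stability* by Hyttinen et al. (2012a).

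Fix either of these two classes and call its members *admissible*. We use two properties of the class:

* Every principal submatrix of an admissible $\mathbf M$ is invertible.
* Admissibility survives any sufficiently small change in the off-diagonal entries of $\mathbf M$. This holds because there are finitely many principal submatrices, and spectral radii and determinants are continuous.

We are given experiments $\mathcal E_k=(J_k,U_k)$, $k=1,\dots,m$, on an admissible true model. A quantity is *identified* if it has the same value in every admissible model that reproduces the experimental effects of these experiments.

## 3 PROCEDURE

We convert the effects measured in each experiment into a subspace, and then read the total effects from an intersection of subspaces.

### 3.1 EXPERIMENTAL EFFECTS TO SUBSPACES

Solving (1) gives

$$\mathbf x_U=\mathbf E_J\,\mathbf x_J+\mathbf M_{UU}^{-1}\mathbf e_U,\qquad\text{where }\ \mathbf E_J=-\mathbf M_{UU}^{-1}\mathbf M_{UJ}.$$

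Since $\mathbf x_J$ has identity covariance and is independent of $\mathbf e$, the entries of $\mathbf E_J$ are the experimental effects. The same calculation without the disturbances shows that

$$S(J):=\{\mathbf v\in\mathbb R^n:\ \mathbf m_u\mathbf v=0\text{ for all }u\notin J\}\;=\;\{\mathbf v\in\mathbb R^n:\ \mathbf v_U=\mathbf E_J\mathbf v_J\}.\tag{2}$$

A linear map and its graph determine each other. Hence **two models have the same experimental effects for $J$ if and only if they have the same space $S(J)$.**

### 3.2 SUBSPACES TO TOTAL EFFECTS

By (2), a vector in $S(J)$ is determined by its coordinates in $J$, and these coordinates may be chosen freely. For $J=\{i\}$ this says that

$$\mathbf t_i\text{ is the unique vector in }S(\{i\})\text{ whose $i$-th entry is }1.\tag{3}$$

Moreover, $S(\{i\})\subseteq S(J)$ whenever $i\in J$, because $S(J)$ is defined by a subset of the equations that define $S(\{i\})$. We therefore look for $\mathbf t_i$ in the intersection of the measured spaces $S(J_k)$ with $i\in J_k$.

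## 4 IDENTIFIABILITY

Whether this intersection determines $\mathbf t_i$ depends only on the intervention sets, through the following condition of Eberhardt et al. (2010).

**Definition 1** *For $i\ne j$, the* pair condition *holds for $(x_i,x_j)$ if $i\in J_k$ and $j\in U_k$ for at least one $k$.*

**Theorem 1** (Eberhardt, Hoyer and Scheines) *Let the true model be any admissible model. The experimental effects of $\mathcal E_1,\dots,\mathcal E_m$ identify all total effects if and only if the pair condition holds for every ordered pair of distinct variables. More precisely:*

*(a) If the condition fails for $(x_i,x_j)$, then $t(x_i\rightsquigarrow x_j)$ is not identified.*

*(b) If, for a given $i$, it holds for $(x_i,x_j)$ for all $j\ne i$, then $\mathbf t_i$ is identified.*

*Proof of necessity (a):* By hypothesis, every $U_k$ that contains $j$ also contains $i$. Define a second model, marked by primes, by replacing row $j$ of $\mathbf M$ with

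$$\mathbf m_j'=\frac{\mathbf m_j+\varepsilon\,\mathbf m_i}{1-\varepsilon\,b_{ij}}.\tag{5}$$

The denominator keeps the diagonal entry equal to $1$, so the new model is admissible for all sufficiently small $\varepsilon\neq0$. Whenever equation $j$ occurs in the definition of $S(J_k)$, so does equation $i$. The row operation (5) therefore changes none of the spaces $S(J_k)$, and the two models have the same experimental effects.

Suppose that they also had the same total effect of $x_i$ on $x_j$. Then $\mathbf t_i$ and $\mathbf t_i'$ agree in coordinates $i$ and $j$. Both lie in $S(\{i,j\})$, which does not involve row $j$ and so is common to the two models. Hence $\mathbf t_i=\mathbf t_i'$ by (2). This nonzero vector is annihilated by every $\mathbf m_u$ with $u\ne i$ and by $\mathbf m_j'$, so by (5) it is also annihilated by $\mathbf m_i$. That contradicts the invertibility of $\mathbf M$. □

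*Proof of sufficiency (b):* By hypothesis, the sets $U_k$ with $i\in J_k$ have union $V\setminus\{i\}$. Intersecting solution spaces amounts to pooling their equations, so

$$\bigcap_{k:\ i\in J_k}S(J_k)=\{\mathbf v:\ \mathbf m_u\mathbf v=0\text{ for all }u\ne i\}=S(\{i\}).\tag{4}$$

The experimental effects determine the left side by (2), and the right side determines $\mathbf t_i$ by (3). □

## 5 CONSEQUENCES

The proof of Theorem 1 is complete. Three facts that accompany the theorem in the earlier papers follow from the same argument.

### 5.1 FULL DISTRIBUTIONS

When the pair condition fails for $(x_i,x_j)$, no other statistic of the data can recover $t(x_i\rightsquigarrow x_j)$. Apply the operation (5) to the disturbances as well, setting

$$e_j'=\frac{e_j+\varepsilon e_i}{1-\varepsilon b_{ij}},\qquad e_u'=e_u\quad(u\ne j).$$

In each $\mathcal E_k$, and also under passive observation ($J=\emptyset$), the systems (1) of the two models are then equivalent. The same random vector $\mathbf x$ solves both, so the data have the same distribution. The change of disturbances is linear and invertible, so it preserves Gaussianity and positive definiteness of the covariance matrix, should either be required.

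### 5.2 THE RANK OF THE CONSTRAINT MATRIX

The algorithm of Eberhardt et al. (2010) treats the $n^2-n$ total effects as unknowns. For each $k$, each $i\in J_k$ and each $u\in U_k$, it records the constraint

$$t(x_i\rightsquigarrow x_u)=\sum_{l\in J_k}t(x_l\rightsquigarrow x_u\|J_k)\;t(x_i\rightsquigarrow x_l),\tag{6}$$

and it stacks these constraints into a system $\mathbf{Ht}=\mathbf h$.

**Corollary 1** *If $\mathbf H$ and $\mathbf h$ are formed from the exact experimental effects of an admissible model, then the true total effects solve the system, and the rank of $\mathbf H$ is the number of ordered pairs for which the pair condition holds. In particular, the solution is unique exactly when the condition holds for all pairs.*

*Proof:* By (2), the constraints (6) for fixed $i$ and $k$ say that the unknown vector of total effects of $x_i$ lies in $S(J_k)$. The true vector $\mathbf t_i$ does so. Let $F_i$ be the set of $j\ne i$ for which the condition fails for $(x_i,x_j)$. Pooling equations as in (4), we find that the solutions for $x_i$ are the vectors $\mathbf v\in S(\{i\}\cup F_i)$ with $v_i=1$. By (2), they form an affine space of dimension $|F_i|$. Different values of $i$ involve disjoint sets of unknowns, so $\mathbf H$ has nullity $\sum_i|F_i|$ and rank $n^2-n-\sum_i|F_i|$. □

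### 5.3 DIRECT EFFECTS

Suppose that the pair condition holds for all pairs, so that the matrix $\mathbf T$ with columns $\mathbf t_i$ is identified. We have $\mathbf m_u\mathbf t_i=0$ for $u\ne i$, while $\mathbf M\mathbf t_i\ne\mathbf 0$. Thus $\mathbf{MT}$ is an invertible diagonal matrix. It follows that $\mathbf T$ is invertible, and that $\mathbf M$ is obtained by scaling the rows of $\mathbf T^{-1}$ to have unit diagonal. This identifies $\mathbf B=\mathbf I-\mathbf M$. If the passive observational covariance matrix $\mathbf\Sigma_{\mathbf x}$ is also known, then so is $\mathbf\Sigma_{\mathbf e}=\mathbf M\mathbf\Sigma_{\mathbf x}\mathbf M^{T}$.

## 6 CONCLUSIONS

We have derived the pair condition theorem, for stable and for weakly stable models, from two elementary facts about linear equations: pooling equations intersects their solution spaces, and row operations preserve them. The pair condition determines which of the two facts applies.

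The argument uses the assumptions of the original setting. Equation (2) requires surgical interventions and the measurement of every variable. The case in which experiments measure different subsets of the variables is treated by Hyttinen, Eberhardt and Hoyer (2012b) under a stronger assumption on the model. The operation (5) can introduce edges and confounding, so necessity need not persist if one also assumes faithfulness, acyclicity or independent disturbances.

## References

Eberhardt, F., P. O. Hoyer, and R. Scheines (2010). Combining experiments to discover linear cyclic models with latent variables. In *AISTATS '10*, JMLR W&CP 9.

Hütter, J.-C. and P. Rigollet (2019). Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371.

Hyttinen, A., F. Eberhardt, and P. O. Hoyer (2010). Causal discovery for linear cyclic models with latent variables. In *PGM '10*.

Hyttinen, A., F. Eberhardt, and P. O. Hoyer (2012a). Learning linear cyclic causal models with latent variables. *J. Mach. Learn. Res. 13*, 3387–3439.

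Hyttinen, A., F. Eberhardt, and P. O. Hoyer (2012b). Causal discovery of linear cyclic models from multiple experimental data sets with overlapping variables. In *UAI '12*. arXiv:1210.4879.

Kholodenko, B. N., A. Kiyatkin, F. J. Bruggeman, E. Sontag, H. V. Westerhoff, and J. B. Hoek (2002). Untangling the wires: A strategy to trace functional interactions in signaling and gene networks. *Proc. Natl. Acad. Sci. USA 99*, 12841–12846.

Koopmans, T. C. (1949). Identification problems in economic model construction. *Econometrica 17*, 125–144.

Lorbeer, B. and A. Küpper (2024). Robust causal analysis of linear cyclic systems with hidden confounders. arXiv:2411.11590.

Strotz, R. H. and H. O. A. Wold (1960). Recursive vs. nonrecursive systems: An attempt at synthesis. *Econometrica 28*, 417–427.
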